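\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}

\DeclareMathOperator{\poa}{PoA}

\title{\LARGE \bf On the benefit of coordinated fleets across demand levels\\ in networks with affine delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider networks with affine link delays, used by individual drivers and by coordinated fleets, where each fleet holds the same share of the demand of every origin-destination pair. At a given demand, fleets can raise the Price of Anarchy (PoA). We prove that any such loss is paid for at lower demands: on every network, and for any number of fleets, the reduction of the PoA integrated over the logarithm of the demand, up to any peak, is non-negative. Integrated over all demands, the fleets remove a fraction of the avoidable delay per trip that lies between $H/19$ and $3.3H$, where $H$ is the sum of their squared shares. For one fleet of share $\alpha$ on a series-parallel network, this fraction is exactly $(\alpha-\ln(1+\alpha))/(1-\ln2)$, and we determine the critical fleet size. Non-negativity can fail with cubic delays, or with shares that differ between pairs.
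\end{abstract}

\section{Introduction}

An operator who routes many vehicles accounts for the congestion that they impose on each other, but not for the congestion that they impose on everyone else. Toso, Parise, Frasca and Kibangou \cite{toso} study how the share of such a \textit{coordinated fleet} affects the Price of Anarchy (PoA) at a fixed total demand. They find that a small fleet may have no effect, and they prove, under suitable assumptions, that the PoA of a parallel network is non-increasing in the share. They leave open whether this holds on all two-terminal networks. It does not, as Example~1 below shows.

However, a network does not operate at a single demand. A fleet that is harmless or harmful at one traffic level may be useful at another. This work keeps the shares fixed, lets the demand vary, and asks: \textit{can the losses caused by coordinated fleets outweigh their benefits?}

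\subsubsection*{Contribution}
We assume that delays are affine, that the demands of all origin-destination (OD) pairs vary proportionally, and that each fleet has the same share in every pair. Demand levels $D$ are weighted by the scale-free measure $dD/D$.

Our main result (Theorem~\ref{t3}) is that the answer is then negative, for every network and any number of fleets. The delay saved per trip, integrated up to any peak demand, is at least $H/60$ times the mean detour of selfish drivers at that peak. Here $H$ is the sum of the squared shares, known as the Herfindahl index. Over the whole demand range, this bound is matched from above up to an absolute constant. As a consequence, the integrated reduction of the PoA is also non-negative (Corollary~\ref{c1}).

For one fleet on a series-parallel network we obtain exact results. A fleet of size $C$ induces the average of the Wardrop loads at demands $D-C$ and $D+C$. It affects the PoA exactly when $C$ exceeds the distance from $D$ to the nearest breakpoint of the Wardrop load (Theorem~\ref{t1}). For these networks, this is the characterization of the threshold asked for in \cite{toso}. After integration over demand the threshold disappears, and the benefit follows one curve, common to all these networks (Theorem~\ref{t2}).

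\subsubsection*{Related work}
Equilibria with both individual and coordinated users go back to \cite{harker}. At a fixed demand and under convexity assumptions, coordination is known not to increase the total delay over its Wardrop value on parallel networks \cite{htw,wan}, for atomic players on series-parallel networks \cite{bfh}, and for identical atomic players \cite{ccs}. In other settings coordination can be harmful \cite{ccs,huang,batti}. To our knowledge, Theorem~\ref{t3} is the first guarantee of improvement over the Wardrop equilibrium that restricts neither the topology nor the sizes of the fleets. In exchange, it is an integrated guarantee and it requires affine delays. The Herfindahl index appears in \cite{ccs} in an upper bound on the PoA, where it measures possible harm. Here it measures a guaranteed benefit.

Critical fleet sizes are computed by mathematical programs in \cite{batti}, and \cite{toso} gives a sufficient condition for a positive one. Theorem~\ref{t1} is close in spirit to the construction of affine equilibria by successive flow augmentations in \cite{huang}. Without fleets, the dependence of the PoA on the demand is studied in \cite{cds}, from which we use two structural facts. We also use the quadratic potential familiar from Cournot games \cite{ms}, and the scaling law between equilibria and optima \cite{rt,cds}.

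\subsubsection*{Paper organization}
Section~\ref{s2} sets up the game, and Section~\ref{s3} describes it through two concave functions of the demand. Section~\ref{s4} proves the results on efficiency. Section~\ref{s5} shows that neither the integration nor the two assumptions can be dropped, and Section~\ref{s6} lists open questions.

\section{A multi-class routing game}\label{s2}

Let $\mathcal G=(\mathcal N,\mathcal L)$ be a finite directed graph with one or more OD pairs, each carrying a fixed fraction of the total demand $D>0$. Let $\mathcal F\subset\mathbb R^{\mathcal L}_{\ge0}$ be the polytope of link loads obtained by routing a total demand of $1$ along paths. The feasible loads at demand $D$ form the set $D\mathcal F$.

\begin{assum}\label{a1}
The delay of link $l$ under aggregate load $F_l$ is $d_l(F_l)=a_lF_l+b_l$, with $a_l>0$ and $b_l\ge0$.
\end{assum}

We write $\langle x,y\rangle=\sum_la_lx_ly_l$ and $\|x\|^2=\langle x,x\rangle$.

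\begin{assum}\label{a2}
There are $M\ge1$ fleets. Fleet $i$ controls a share $\alpha_i>0$ of the demand of every OD pair, with $\sum_i\alpha_i\le1$. The shares do not depend on $D$.
\end{assum}

The remaining users are selfish and form class $0$, which is omitted if it is empty. We set
\begin{equation*}
\pi_0=1-\sum_{i\ge1}\alpha_i,\qquad \alpha_0=0,\qquad \pi_i=\alpha_i\quad(i\ge1).
\end{equation*}
Thus $\pi_i$ is the mass of class $i$, and $H:=\sum_i\alpha_i^2=\sum_i\pi_i\alpha_i$. The load of class $i$ is $f^i=\pi_iDv_i$ with $v_i\in\mathcal F$. The aggregate load is $F=Dv$, where $v=\sum_i\pi_iv_i$.

\begin{defi}[Equilibria]
The loads $(f^i)_i$ are an \textit{equilibrium} if class $0$ uses only paths of minimum delay and each fleet $i$ minimizes $\sum_lf^i_ld_l(F_l)$, given the loads of the other classes.
\end{defi}

With one fleet and one OD pair, this is the game whose PoA is studied in \cite{toso}. The equilibrium is unique (Lemma~\ref{l1}), and its mean delay per trip is
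\begin{equation*}
\tau(D)=b^\top v+D\|v\|^2 .
\end{equation*}
Let $W(D)=Dw(D)$ be the Wardrop load, that is, the equilibrium without fleets, and let $\tau^W(D)$ be its mean delay. Let $\tau^\omega(D)$ be the minimum mean delay. Then $\poa=\tau/\tau^\omega$ with the fleets, and $\poa^W=\tau^W/\tau^\omega$ without them.

\begin{defi}[Gain and detour]
The \textit{cumulative gain} up to the peak demand $R$ is
\begin{equation*}
\Gamma(R):=\int_0^R\big(\tau^W(D)-\tau(D)\big)\frac{dD}{D}.
\end{equation*}
The \textit{mean detour} at demand $D$ is
\begin{equation*}
\Delta(D):=b^\top w(D)-\min_{z\in\mathcal F}b^\top z .
\end{equation*}
\end{defi}

In words, $\Delta(D)$ is the additional free-flow time that selfish drivers accept, on average, to avoid congestion. It does not depend on the fleets.

\section{Variational Inequality formulation and value functions}\label{s3}

The cost of each fleet is convex in its own load. Hence $(v_i)_i$ is an equilibrium if and only if, for every class $i$,
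\begin{equation}\label{vi}
b^\top(z-v_i)+D\langle v+\alpha_iv_i,z-v_i\rangle\ge0,\quad\forall z\in\mathcal F.
\end{equation}
For $D\ge0$, define
\begin{align}
\varphi(D)&:=\min_{z\in\mathcal F}\ b^\top z+\frac D2\|z\|^2,\label{phi}\\
\psi(D)&:=\min_{v_i\in\mathcal F}\ b^\top v+\frac D2\Big(\|v\|^2+\sum_i\pi_i\alpha_i\|v_i\|^2\Big).\label{psi}
\end{align}

\begin{lem}\label{l1}
Let Assumptions \ref{a1} and \ref{a2} hold. For $D>0$, the equilibrium is the unique minimizer in \eqref{psi}, and $w(D)$ is the unique minimizer in \eqref{phi}. Moreover:
\begin{enumerate}
\item $\varphi$ and $\psi$ are concave and $C^1$ on $(0,\infty)$, with $2\varphi'=\|w\|^2$ and $2\psi'=\|v\|^2+\sum_i\pi_i\alpha_i\|v_i\|^2$;
\item $\tau^W=\varphi+D\varphi'$ and $\tau^\omega(D)=\varphi(2D)$;
\item $\psi(0)=\varphi(0)$ and $\psi(D)\le\varphi((1+H)D)$;
\item there is $D_0>0$, independent of the shares, such that $\tau=\tau^W=\tau^\omega$ on $(0,D_0]$.
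\end{enumerate}
\end{lem}

\begin{proof}
The objective in \eqref{psi} is strictly convex, and its optimality condition in $v_i$ is \eqref{vi} multiplied by $\pi_i$. Problem \eqref{phi} is the case without fleets. Both value functions are minima of affine functions of $D$ over compact sets, with unique minimizers. The minimizers are therefore continuous in $D$, and Danskin's theorem gives 1). Item 2) follows from 1) and the definitions. For the inequality in 3), take all the $v_i$ equal.

For 4), let $z_0$ have minimum norm among the minimizers of $b^\top z$ on $\mathcal F$. For all small $s\ge0$, every vertex $z$ of $\mathcal F$ satisfies $b^\top(z-z_0)+s\langle z_0,z-z_0\rangle\ge0$. Indeed, either the first term is positive, or it is zero and the second is non-negative. Thus, for small $D$, the choice $v_i=z_0$ solves \eqref{vi} for all shares, and $z_0=w(D)=w(2D)$.
\end{proof}

\begin{lem}\label{l2}
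Let Assumption \ref{a1} hold and let $\rho=\min_{z\in\mathcal F}\|z\|^2$. There is a finite non-negative measure $\nu$ on $(0,\infty)$ such that
\begin{align}
\varphi(D)&=\varphi(0)+\frac{\rho D}2+\int\min\{D,s\}\,\nu(ds),\label{rep}\\
\Delta(D)&=\int_{(0,D]}s\,\nu(ds).\label{det}
\end{align}
In particular, $\Delta$ is non-decreasing and has a finite limit $\Delta_\infty$. The functions $\varphi(D)-\varphi(0)-\rho D/2$ and $\tau^W(D)-\varphi(0)-\rho D$ are bounded and tend to $\Delta_\infty$ as $D\to\infty$, the first one from below.
\end{lem}

\begin{proof}
The derivative $\varphi'$ is bounded, continuous and non-increasing. Its limit is $\rho/2$, because $\varphi(D)/D\to\rho/2$. Define $\nu$ by $\varphi'(D)=\rho/2+\nu((D,\infty))$. Integration gives \eqref{rep}, and the identity $\Delta=\varphi-D\varphi'-\varphi(0)$ gives \eqref{det}. The detour is bounded since $\mathcal F$ is. The limits follow from monotone convergence and from $D\nu((D,\infty))\le\Delta_\infty-\Delta(D)$.
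\end{proof}

\section{Price of Anarchy across demand levels}\label{s4}

We first compute how much delay can be avoided in total. We then find exactly how much of it one fleet removes on a series-parallel network. Finally, we bound the gain of any set of fleets on any network.

\subsection{Avoidable delay}

\begin{prop}\label{p1}
Let Assumption \ref{a1} hold. Then
\begin{equation}\label{avoid}
\int_0^\infty\big(\tau^W-\tau^\omega\big)\frac{dD}D=(1-\ln2)\,\Delta_\infty .
\end{equation}
\end{prop}

\begin{proof}
By Lemma~\ref{l1}, the integral over $(0,R]$ equals
\begin{equation*}
\varphi(R)-\varphi(0)-\int_R^{2R}\big(\varphi(D)-\varphi(0)\big)\frac{dD}D .
\end{equation*}
The term $\rho D/2$ in \eqref{rep} contributes zero. By Lemma~\ref{l2}, the rest tends to $\Delta_\infty-\Delta_\infty\ln2$.
\end{proof}

We call \eqref{avoid} the \textit{avoidable delay}. It is zero only if the Wardrop load is optimal at every demand. Whenever we speak of a fraction of it, we assume that it is positive.

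\subsection{Critical fleet size and gain for series-parallel networks}

\begin{assum}\label{a3}
The network has one OD pair and is obtained from single links by series and parallel compositions. There is one fleet, of share $\alpha\in(0,1]$ and size $C=\alpha D$.
\end{assum}

We use two known facts. On a series-parallel network, every component of $W(D)$ is non-decreasing in $D$ \cite[Proposition~3.10]{cds}. With one OD pair and affine delays, $W$ is piecewise affine with finitely many pieces \cite[Section~4]{cds}. Let $\mathcal B$ be the set of \textit{breakpoints}, that is, of demands $D>0$ at which $W$ is not differentiable. We set $W(0)=0$ and $\tau^W(0)=\varphi(0)$.

Let $\xi$ be a random variable equal to each of $1-\alpha$ and $1+\alpha$ with probability $(1-\alpha)/2$, and uniform on $[1-\alpha,1+\alpha]$ with the remaining probability $\alpha$. Note that $\mathbb E\xi=1$.

\begin{thm}[Critical fleet size]\label{t1}
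Let Assumptions \ref{a1} and \ref{a3} hold. At equilibrium,
\begin{equation}\label{dal}
F=\frac{W(D-C)+W(D+C)}2,\qquad f^0=W(D-C),
\end{equation}
and $\tau(D)=\mathbb E\,\tau^W(\xi D)$. If $C\le\operatorname{dist}(D,\mathcal B)$, then $F=W(D)$. Otherwise, $\poa(D)<\poa^W(D)$.
\end{thm}

\begin{proof}
Write $W_\pm=W(D\pm C)$, and set $f^0=W_-$ and $f^1=(W_+-W_-)/2$. The vector $f^1$ is a non-negative flow of value $C$ in an acyclic graph, so it is feasible. For these loads, the link delays are $(d(W_-)+d(W_+))/2$, and the marginal delays of the fleet are $d(F+f^1)=d(W_+)$.

At a Wardrop load, the delay of a loaded link is the difference between the distances of its endpoints from the origin. Hence every path made of loaded links is shortest. A path used by $f^1$ is loaded by $W_+$, so it has minimum marginal delay. A path used by $f^0$ is loaded by both $W_-$ and $W_+$, so it has minimum delay, equal to $(\tau^W(D-C)+\tau^W(D+C))/2$. This proves \eqref{dal}.

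The total delay of the fleet is
\begin{equation*}
\frac{b^\top(W_+-W_-)}2+\frac{\|W_+\|^2-\|W_-\|^2}4=\frac12\int_{D-C}^{D+C}\tau^W(s)\,ds,
\end{equation*}
because $b^\top W(s)+\|W(s)\|^2/2=s\varphi(s)$ has derivative $\tau^W(s)$. Adding the delay of class $0$ and dividing by $D$ gives $\tau(D)=\mathbb E\,\tau^W(\xi D)$.

Now consider an open interval without breakpoints. The set of loaded links is constant there. Any signed unit flow $z$ supported on these links satisfies $z^\top d(W)=\tau^W$, and so $\langle z,W'\rangle=(\tau^W)'$. In particular, $(\tau^W)'=\|W'\|^2$. At a breakpoint, let $z_-$ and $z_+$ be the left and right derivatives of $W$. Loaded links remain loaded as $D$ grows, so $\langle z_-,z_+\rangle=\|z_+\|^2$. The slope of $\tau^W$ therefore drops by
\begin{equation*}
\|z_-\|^2-\|z_+\|^2=\|z_--z_+\|^2>0 .
\end{equation*}
Thus $\tau^W$ is concave, with a kink at each point of $\mathcal B$. If $(D-C,D+C)$ meets $\mathcal B$, Jensen's inequality is strict and $\tau(D)<\tau^W(D)$. If not, $W$ is affine on this interval and \eqref{dal} gives $F=W(D)$.
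\end{proof}

\begin{rem}
Equation \eqref{dal} is d'Alembert's formula for the wave equation, with the demand as space and the fleet size as time. The threshold observed in \cite{toso,batti} corresponds here to the finite speed of propagation: a breakpoint is felt at $D$ only once the wave that it emits has arrived.
\end{rem}

\begin{thm}[Universal gain]\label{t2}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold. Then
\begin{equation*}
\Gamma(\infty)=\big(\alpha-\ln(1+\alpha)\big)\,\Delta_\infty .
\end{equation*}
\end{thm}

\begin{proof}
Let $\chi(D)=\tau^W(D)-\varphi(0)-\rho D$. This function is $O(D)$ near $0$, is bounded, and tends to $\Delta_\infty$. By Theorem~\ref{t1} and $\mathbb E\xi=1$,
\begin{equation*}
\Gamma(R)=\mathbb E\int_0^R\big(\chi(D)-\chi(\xi D)\big)\frac{dD}D=\mathbb E\int_{\xi R}^R\chi(D)\frac{dD}D .
\end{equation*}
By dominated convergence, the limit is $-\Delta_\infty\mathbb E\ln\xi$. For $\alpha<1$,
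\begin{equation*}
\mathbb E\ln\xi=\frac{1-\alpha}2\ln(1-\alpha^2)+\frac12\int_{1-\alpha}^{1+\alpha}\ln s\,ds,
\end{equation*}
which equals $\ln(1+\alpha)-\alpha$. For $\alpha=1$ the first term is absent, and the value is $\ln 2-1$.
\end{proof}

Fleets of share $25\%$, $50\%$ and $75\%$ thus remove about $9\%$, $31\%$ and $62\%$ of the avoidable delay, on every series-parallel network with affine delays.

\subsection{Cumulative gain for general networks}

On a general network, \eqref{dal} can fail and $\tau$ can exceed $\tau^W$. We will instead bound $\tau$ by values of $\varphi$ at other demands, plus a multiple of $D\psi'$. This last term can be integrated exactly against $dD/D$.

The coefficients of the bound depend only on the shares. Let
\begin{equation*}
\alpha=\max_i\alpha_i,\quad q=1+\alpha,\quad q_i=1+\alpha_i,\quad k=\frac{1-\alpha}{1+\alpha}.
\end{equation*}
For $h\in(0,1]$, let
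\begin{equation*}
\theta_i=\frac{\alpha_i(\alpha+h)}{\alpha(\alpha_i+h)}\in\Big[\frac{\alpha_i}\alpha,1\Big],\qquad \Theta=\sum_i\pi_i\theta_i\in[\alpha,1].
\end{equation*}
Since $\Theta$ is continuous and non-increasing in $h$, there is a unique $h\in(0,1]$ such that
\begin{equation}\label{h}
\Theta=\frac{3h}{2+h},\qquad\text{that is,}\qquad h=\frac{2\Theta}{3-\Theta}.
\end{equation}
We fix this $h$ and set $p=1-h$, $r=2\alpha/(qh)$ and
\begin{equation*}
r_i=r(1-\theta_i)=\frac{2(\alpha-\alpha_i)}{q(\alpha_i+h)},\qquad A=\sum_i\pi_ir_i=\frac{2rp}{2+h}.
\end{equation*}
Because $1+k=2/q$ and $q_i-p=\alpha_i+h$, every class satisfies
\begin{equation}\label{bal}
(1+r_i)q_i-pr_i=2-kq_i .
\end{equation}
We have $p=0$ if and only if $A=0$. In that case, every term with the factor $A$ is read as zero.

\begin{prop}\label{p2}
Let Assumptions \ref{a1} and \ref{a2} hold. For every $D>0$,
\begin{equation}\label{point}
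\tau(D)-kD\psi'(D)\le\sum_i\pi_i(1+r_i)\varphi(q_iD)-A\varphi(pD).
\end{equation}
\end{prop}

\begin{proof}
Let $g_i=v_i-v$. Then $\sum_i\pi_ig_i=0$ and $\|v\|^2=\sum_i\pi_i(\|v_i\|^2-\|g_i\|^2)$. By Lemma~\ref{l1}, the left-hand side of \eqref{point} is
\begin{equation}\label{e0}
\sum_i\pi_i\Big[b^\top v_i+\frac D2\Big((2-kq_i)\|v_i\|^2-(2-k)\|g_i\|^2\Big)\Big].
\end{equation}

We first bound $\varphi(q_iD)$ from below. Since $q_iv_i=v+\alpha_iv_i+g_i$, condition \eqref{vi} gives, for all $z\in\mathcal F$,
\begin{align*}
&b^\top(z-v_i)+\frac{q_iD}2\big(\|z\|^2-\|v_i\|^2\big)\\
&\quad\ge D\langle g_i,z-v_i\rangle+\frac{q_iD}2\|z-v_i\|^2\ge-\frac{D\|g_i\|^2}{2q_i}.
\end{align*}
Therefore
\begin{equation}\label{e1}
\varphi(q_iD)\ge b^\top v_i+\frac D2\Big(q_i\|v_i\|^2-\frac{\|g_i\|^2}{q_i}\Big).
\end{equation}

Next, we bound $\varphi(pD)$ from above. If $A>0$, the point $z=A^{-1}\sum_i\pi_ir_iv_i$ belongs to $\mathcal F$, and
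\begin{equation*}
A\|z\|^2=\sum_i\pi_ir_i\big(\|v_i\|^2-\|g_i\|^2\big)+\frac1A\Big\|\sum_i\pi_ir_ig_i\Big\|^2 .
\end{equation*}
We have $\sum_i\pi_ir_ig_i=-r\sum_i\pi_i\theta_ig_i$. By the Cauchy--Schwarz inequality, the squared norm of this vector is at most $r^2\Theta\sum_i\pi_i\theta_i\|g_i\|^2$. By \eqref{h}, $pr^2\Theta/A=3\alpha/q$. Using $z$ in \eqref{phi} thus yields
\begin{equation}\label{e2}
\begin{aligned}
A\varphi(pD)\le\sum_i\pi_i\Big[&r_ib^\top v_i+\frac D2pr_i\|v_i\|^2\\
&+\frac D2\Big(\frac{3\alpha\theta_i}q-pr_i\Big)\|g_i\|^2\Big].
\end{aligned}
\end{equation}
If $A=0$, all the $r_i$ vanish and \eqref{e2} is trivial.

Insert \eqref{e1} and \eqref{e2} in the right-hand side of \eqref{point}, and subtract \eqref{e0}. The terms in $b^\top v_i$ cancel, and by \eqref{bal} so do the terms in $\|v_i\|^2$. What remains is $\frac D2\sum_i\pi_i\gamma_i\|g_i\|^2$, where
\begin{equation*}
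\gamma_i=2-k-\frac{1+r_i}{q_i}+pr_i-\frac{3\alpha\theta_i}q .
\end{equation*}
Eliminate $pr_i$ by \eqref{bal}, and use $q_i-1/q_i=\alpha_i(1+1/q_i)$ and $\alpha\theta_i=\alpha_i(1+qr_i/2)$. This gives
\begin{equation*}
\gamma_i=\alpha_i\Big[\Big(\frac1{q_i}-\frac1q\Big)+r_i\Big(\frac1{q_i}-\frac12\Big)\Big],
\end{equation*}
which is non-negative because $q_i\le q\le2$.
\end{proof}

Let $\ell(x)=x-1-\ln x\ge0$. The constant in our main result is
\begin{equation}\label{c}
c:=kH+\sum_i\pi_i(1+r_i)\ell(q_i)-A\ell(p).
\end{equation}

\begin{prop}\label{p3}
For all shares as in Assumption \ref{a2}, $c\ge H/60$.
\end{prop}

\begin{proof}
Let $t=\alpha/\Theta\in(0,1]$. We estimate the three terms of \eqref{c} in turn.

Single out one fleet of share $\alpha$. Every other fleet satisfies $\alpha_i^2\ge\pi_i\theta_i\,\alpha h/(\alpha+h)$. Since $h\ge2\Theta/3$,
\begin{equation*}
H\ge\alpha^2+\frac{\alpha h(\Theta-\alpha)}{\alpha+h}\ge\alpha\Theta\,\frac{3t^2+2}{3t+2}\ge\frac34\alpha\Theta,
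\end{equation*}
where the last step is $12t^2-9t+2\ge0$. Hence $qkH\ge\frac34(1-t\Theta)\alpha\Theta$.

In the sum in \eqref{c}, we keep only the fleet singled out. As $\ell(q)=\int_1^q(1-1/x)\,dx\ge\alpha^2/(2q)$, the sum multiplied by $q$ is at least $\alpha^3/2=\alpha\Theta\cdot t^2\Theta/2$.

Finally, for $h<1$, we have $p\ell(p)=\frac{h^2}2-\sum_{n\ge3}\frac{h^n}{n(n-1)}$. By \eqref{h}, $h\ge\frac23\Theta+\frac29\Theta^2$. Thus
\begin{align*}
qA\ell(p)&\le\frac23\alpha\Theta\Big(1-\frac h3-\frac{h^2}6\Big)\\
&\le\alpha\Theta\Big(\frac23-\frac{4\Theta}{27}-\frac{8\Theta^2}{81}\Big).
\end{align*}
This also holds for $h=1$, where $A=0$.

Combining the three estimates with $\frac34t-\frac12t^2\le\frac9{32}$ and $\frac9{32}-\frac4{27}<\frac2{15}$, we get
\begin{equation*}
\frac{qc}{\alpha\Theta}\ge\frac1{12}-\frac{2\Theta}{15}+\frac{8\Theta^2}{81}\ge\frac1{12}-\frac9{200}>\frac1{30}.
\end{equation*}
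It remains to note that $q\le2$, and that $\alpha\Theta\ge H$ because $\alpha\theta_i\ge\alpha_i$.
\end{proof}

\begin{thm}[Cumulative gain]\label{t3}
Let Assumptions \ref{a1} and \ref{a2} hold. On every network, and for every peak demand $R>0$,
\begin{equation}\label{main}
\frac H{60}\,\Delta(R)\le c\,\Delta(R)\le\Gamma(R)\le\ln(1+H)\,\Delta_\infty .
\end{equation}
The integral $\Gamma(\infty)$ converges absolutely, and it lies between $H/19$ and $3.3H$ times the avoidable delay.
\end{thm}

\begin{proof}
Integrate \eqref{point} against $dD/D$ and use items 2) and 3) of Lemma~\ref{l1}. With $\bar\varphi=\varphi-\varphi(0)$, we obtain
\begin{equation}\label{int}
\begin{aligned}
\Gamma(R)\ge{}&\bar\varphi(R)-k\bar\varphi((1+H)R)\\
&+\int_0^R\Big[\bar\varphi(D)+A\bar\varphi(pD)\\
&\qquad\quad-\sum_i\pi_i(1+r_i)\bar\varphi(q_iD)\Big]\frac{dD}D .
\end{aligned}
\end{equation}
Summing \eqref{bal} with the weights $\pi_i$ gives
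\begin{equation}\label{sum}
\sum_i\pi_i(1+r_i)q_i-Ap=2-k(1+H).
\end{equation}
So the right-hand side of \eqref{int}, which is linear in $\bar\varphi$, vanishes when $\bar\varphi(D)$ is replaced by $D$. By \eqref{rep}, $\bar\varphi(D)$ is a multiple of $D$ minus $\int(D-s)_+\,\nu(ds)$. Let $\ell_+(x)=\ell(x)$ for $x\ge1$, and $\ell_+(x)=0$ otherwise. For $\beta\ge0$,
\begin{equation*}
\int_0^R(\beta D-s)_+\frac{dD}D=s\,\ell_+(\beta R/s).
\end{equation*}
By Fubini's theorem, \eqref{int} becomes $\Gamma(R)\ge\int K(R/s)\,s\,\nu(ds)$, where
\begin{align*}
K(x)={}&k\big((1+H)x-1\big)_++\sum_i\pi_i(1+r_i)\ell_+(q_ix)\\
&-(x-1)_+-\ell_+(x)-A\ell_+(px).
\end{align*}

For $x<1$, the three subtracted terms vanish, so $K(x)\ge0$. For $x\ge1$, replace $\ell_+(px)$ by $\ell(px)$, which can only decrease $K$. The result is a linear combination of $x$, $\ln x$ and $1$. The coefficient of $x$ is zero by \eqref{sum}, and that of $\ln x$ is $-(1+A)+1+A=0$. The result therefore equals its value at $x=1$, which is $c$. By \eqref{det}, $\Gamma(R)\ge c\Delta(R)$. Proposition~\ref{p3} completes the lower bound.

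For the upper bound, \eqref{phi} gives $\tau\ge2\varphi-b^\top v$ and $\tau^W=2\varphi-b^\top w$. Hence
\begin{equation*}
\tau^W-\tau\le b^\top v-b^\top w=(\psi-\varphi)-D(\psi-\varphi)' .
\end{equation*}
We integrate, and use $\psi(D)\le\varphi((1+H)D)$ together with $\psi(R)-\varphi(R)\ge H\rho R/2$, which follows from \eqref{psi}. This gives
\begin{equation*}
\Gamma(R)\le\int_R^{(1+H)R}\bar\varphi(D)\frac{dD}D-\frac{H\rho R}2 .
\end{equation*}
Since $\bar\varphi(D)\le\rho D/2+\Delta_\infty$, this proves \eqref{main}.

Finally, $\tau^W-\tau^\omega$ and $\tau-\tau^\omega$ are non-negative. The first is integrable against $dD/D$ by Proposition~\ref{p1}, and then so is the second, because $\Gamma\ge0$. Let $R\to\infty$ in \eqref{main}, and note that $60(1-\ln2)<19$ and $1/(1-\ln2)<3.3$.
\end{proof}

\begin{rem}
For one fleet of share $\alpha<1$, we have $\Theta=\alpha$, and \eqref{c} reads
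\begin{equation*}
c=\frac{2\alpha}{1+\alpha}-\alpha\ln(1+\alpha)-\frac{(1-\alpha)(3-\alpha)}{1+\alpha}\ln\frac{3-\alpha}{3-3\alpha}.
\end{equation*}
As $\alpha\to1$, this tends to the exact value $1-\ln2$. As $\alpha\to0$, it is asymptotic to $\alpha^2/3$. By comparison, series-parallel networks give $\alpha^2/2$, and the upper bound gives $\alpha^2$.
\end{rem}

The lower bound holds for every peak $R$, so it survives any non-increasing reweighting of the demand levels. This transfers it to the PoA.

\begin{cor}[Average PoA]\label{c1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $D_0$ be as in Lemma~\ref{l1}. For every $R>0$,
\begin{equation*}
\int_0^R\big(\poa^W(D)-\poa(D)\big)\frac{dD}D\ge\frac{c\,\Delta(R)}{\tau^\omega(R)}\ge0 .
\end{equation*}
If $D$ is random and $\ln D$ has a bounded density that is non-increasing on $[\ln D_0,\infty)$, then $\mathbb E\poa(D)\le\mathbb E\poa^W(D)$.
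\end{cor}

\begin{proof}
For $R\le D_0$ the first claim follows from \eqref{main}, as the integral and $\Gamma(R)$ are both zero. Let $R>D_0$, and let $m\ge0$ be non-increasing on $[D_0,R]$. Since $\Gamma(D_0)=0$ and $\Gamma\ge0$, integration by parts gives $\int_{D_0}^Rm\,d\Gamma\ge m(R)\Gamma(R)$. The function $\tau^\omega(D)=\varphi(2D)$ is positive and increasing. For the first claim, take $m=1/\tau^\omega$. For the second, multiply this $m$ by the density of $\ln D$ and let $R\to\infty$.
\end{proof}

\section{Examples}\label{s5}

The first two examples use a two-terminal network with nodes $o,1,2,d$ and six links: the \textit{main} links $o\to1$ and $2\to d$, the \textit{side} links $o\to2$ and $1\to d$, the \textit{bridge} $1\to2$, and the \textit{direct} link $o\to d$. Its paths are the two \textit{outer} paths, the \textit{zigzag} through the bridge, and the direct link.

\subsubsection*{Example 1}
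\textit{A fleet can be harmful at a given demand.} Let the main, side, bridge and direct delays be $9F$, $120+F$, $F$ and $334+F$, and let $D=30$. The Wardrop flow sends $15$ along each outer path. The outer paths and the zigzag then have delay $270$, and the total delay is $8100$.

Now let one fleet have share $4/5$. Route $9$ of its demand along each outer path and $6$ along the direct link. Route $1$ of the selfish demand along each outer path and $4$ along the zigzag. The outer, zigzag and direct paths have delays $256$, $256$ and $340$. Their marginal delays for the fleet are $346$, $418$ and $346$. This is therefore the equilibrium, and its total delay is $24\cdot256+6\cdot340=8184>8100$.

\subsubsection*{Example 2}
\textit{Theorem~\ref{t3} fails for cubic delays.} Let the main, side, bridge and direct delays be $F+F^3$, $28F$, $161F$ and $E+F$, with $E$ chosen below. Let one fleet have share $\alpha=19/20$. For polynomials of degree at most $3$ with non-negative coefficients and positive derivative, the game is convex and the equilibrium load is unique \cite[Section~III]{toso}.

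First ignore the direct link. Let
\begin{equation*}
\eta(s)=\frac{2(s+161)}{s+350},
\end{equation*}
which is increasing, with $\eta(10)=\alpha$ and $\eta(28)=1$. If the main links had delay $sF$ with $s\le28$, the three paths would have equal delays when the two outer ones share a fraction $\eta(s)$ of the flow equally. Hence the Wardrop flow with load $x<\sqrt{27}$ on the main links has outer fraction $\eta(1+x^2)$. Its value $N$ and its delay $\lambda$ are
\begin{equation*}
N=\frac{x(351+x^2)}{189},\qquad\lambda=25x+\frac{31}{27}x^3 .
\end{equation*}

The slope of the main links is $1+3x^2$. Let $s=\min\{1+3x^2,28\}$, and assign to the fleet a part $Y\le\alpha N$ of this flow, with outer fraction $\eta(s)$. The fleet then uses only paths of minimum marginal delay. This minimum is $\lambda+\sigma Y$, where $\sigma\le28$ for $x\le3$ and $\sigma=(29+3x^2)/2$ for $x\ge3$.

The flow left for the selfish users is non-negative. On the zigzag, this follows from $s\ge1+x^2$. On the outer paths, it follows from $\alpha\eta(s)\le\eta(1+x^2)$. The latter is clear for $x\ge3$, and for $x\le3$ it reduces to $(9-x^2)(2106-x^2)\ge0$.

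At $x=5$ we have $\sigma=52$ and $d\lambda/dN=3500/71$. Let $N_*$ and $\lambda_*$ be the values of $N$ and $\lambda$ there, and set $E=\lambda_*+52\alpha N_*$. For $D\le N_*$, no class gains from the direct link, so $\tau=\tau^W$. For $x$ slightly above $5$, the fleet sends a flow $y>0$ along the direct link, determined by
\begin{equation*}
\lambda+\sigma(\alpha D-y)=E+2y,\qquad D=N+y .
\end{equation*}
Here $Y=\alpha D-y\le\alpha N$, and $y\to0$ as $x\to5$. The Wardrop flow at demand $D$ still avoids the direct link. Viewing $\lambda$ as a function of $N$, we get
\begin{align*}
D(\tau-\tau^W)&=y\big(E+y-\lambda(N)\big)-D\big(\lambda(D)-\lambda(N)\big)\\
&=yN_*\big(52\alpha-3500/71+o(1)\big).
\end{align*}
Since $52\alpha=49.4>3500/71$, we have $\Gamma(R)<0$ for $R$ slightly above $N_*$.

\subsubsection*{Example 3}
\textit{Theorem~\ref{t3} fails if the share differs between OD pairs.} The mechanism is the known one from \cite{ccs,batti}. Take the links $o\to1$, $1\to d$ and $o\to d$, each with delay $F$. Selfish users send $D/2$ from $1$ to $d$, and a fleet sends $D/2$ from $o$ to $d$. If $y$ is the load on $o\to1$, the total delay is $D^2/2+3y^2$. The Wardrop load has $y=0$, whereas the fleet chooses $y=D/12$. Thus $\tau>\tau^W$ at every demand.

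\section{Conclusion}\label{s6}

With affine delays and shares that are uniform across OD pairs, coordinated fleets can be harmful at one demand only after having been at least as beneficial, on a logarithmic scale, at lower demands. The fraction of the avoidable delay that they remove is of the order of their Herfindahl index on every network. For one fleet on a series-parallel network, it depends on the share alone.

Three questions remain open. Theorem~\ref{t3} has the right order in $H$, but we do not know whether the constant $c$ is optimal, even for one fleet with $0<\alpha<1$. We also do not know whether the cumulative gain stays non-negative for every peak when $dD/D$ is replaced by $dD$. Finally, the delays of Example~2 mix two powers of the load. They leave open the case of delays $b_l+a_lF_l^n$ with a common exponent $n>1$, which is the usual one in traffic assignment.

\end{document}
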